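\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{An Elementary Proof of the Second Order Tail Asymptotics for the Number of Customers in the $M/G/1$ Retrial Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The second term in the expansion of a tail probability measures the error of the usual one-term approximation. Liu and Zhao studied this term for the number of customers in the stable $M/G/1$ retrial queue, when the service time tail is a power of index $-a<-2$ plus a regularly varying correction of smaller index. We give a short proof of their expansion under the same assumption. The proof works directly with two balance equations and uses no Tauberian theorem or result on subexponential distributions. It also shows that the original statement needs two corrections: one summand of a constant must be changed, and the slowly varying factor may have to be averaged when it is unbounded.

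\medskip
\noindent{\bf Keywords:} $M/G/1$ retrial queue, balance equations, second order asymptotics, regular variation.
\end{abstract}

\section{Introduction}

The stationary queue length of a retrial system is usually available only through a generating function, from which the probability of a long queue is hard to read off. A first order approximation gives the decay rate of this probability, and a second order approximation tells how accurate the first one is. This paper shows that, for the basic single server model with a power-law service tail of finite variance, both follow from a few elementary estimates.

In the $M/G/1$ retrial queue, customers arrive in a Poisson stream of rate $\lambda$. A customer who finds the server free starts service. One who finds it busy enters an unlimited orbit and retries at rate $\mu$, independently of the others, until an attempt succeeds. Service times are i.i.d.\ and positive, with distribution $F_\beta$, tail $\bar F_\beta=1-F_\beta$, Laplace--Stieltjes transform $\beta(s)$ and first two moments $\beta_1,\beta_2$. We always assume the stability condition $\rho=\lambda\beta_1<1$, and write $L_\mu$ for the stationary number of customers in the system.

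General accounts of retrial queues are given by Falin and Templeton (1997)~\cite{FT} and by Artalejo and G\'omez-Corral (2008)~\cite{AG}. In the subexponential case, Shang, Liu and Li (2006)~\cite{SLL} showed that retrials do not affect the tail of the queue length to first order. Yamamuro (2012)~\cite{Y} and Masuyama (2013)~\cite{M} extended this to more general arrival processes, and Liu, Min and Zhao (2018)~\cite{LMZ} estimated the difference between the tails with and without retrials. The second order expansion of $P\{L_\mu>j\}$ is due to Liu and Zhao (2018)~\cite{LZ}, whose hypothesis we keep.

\medskip
\noindent{\bf Assumption A.} {\it There are constants $a>2$, $h>0$, $r_1>0$, $r_2\in\mathbb R$ and a function $L_0$, slowly varying at infinity, such that for all large $t$,}
\[
\bar F_\beta(t)=r_1t^{-a}+r_2t^{-a-h}L_0(t).
\]

For large $j$, define the following average of $L_0$:
\begin{equation}\label{Ltilde}
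\widetilde L_0(j)=(a+h-1)\int_1^\infty u^{-a-h}L_0(uj/\lambda)\,du .
\end{equation}
We prove the main theorem of \cite{LZ} in the following corrected form.

\begin{theorem}\label{main}
Let $\rho<1$ and let Assumption~A hold. Then
\[
P\{L_\mu>j\}=\frac{\lambda^ar_1}{(a-1)(1-\rho)}\,j^{-a+1}+\Delta_L(j),
\]
where, as $j\to\infty$,
\[
\Delta_L(j)=
\begin{cases}
\dfrac{\lambda^{a+h}r_2}{(a+h-1)(1-\rho)}\,j^{-a-h+1}\widetilde L_0(j)+o(j^{-a-h+1}), & 0<h<1,\\[3mm]
\Bigl[c_L+\dfrac{\lambda r_2}{a(1-\rho)}\widetilde L_0(j)\Bigr]\lambda^aj^{-a}+o(j^{-a}), & h=1,\\[3mm]
c_L\lambda^aj^{-a}+o(j^{-a}), & h>1,
\end{cases}
\]
and
\begin{equation}\label{cL}
c_L=\frac{r_1a}{2(1-\rho)}+\frac{\lambda r_1(\rho+1/a)}{\mu(1-\rho)^2}+\frac{\lambda^2\beta_2r_1}{(1-\rho)^2}.
\end{equation}
Moreover, $\widetilde L_0(j)=(1+o(1))L_0(j)$. In particular, if $L_0$ is bounded at infinity, then $\widetilde L_0$ may be replaced by $L_0$ with the same remainders.
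\end{theorem}

\begin{remark}\label{diff}
Theorem~1 of \cite{LZ} (version of December 25, 2018) differs from this statement in two places. Its constant $c_L$ has $a/2-1$ where (\ref{cL}) has $a/2$, and it uses $L_0$ in place of $\widetilde L_0$ even when $L_0$ is unbounded. Both changes are necessary: without them the statement is false, as explained in Section~\ref{sec:6}.
\end{remark}

The only earlier proof known to us is that of \cite{LZ}. It represents $L_\mu$ as a Poisson process evaluated at a sum of three independent random times. One of these is treated by Tauberian theorems, with a separate argument in the de Haan class for integer $a$. Another requires the second order theorem on random sums of Willekens and Teugels (1992)~\cite{WT}. The pieces are then joined by a convolution lemma from \cite{LMZ} and a sampling theorem of Asmussen, Kl\"uppelberg and Sigman (1999)~\cite{AKS}.

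We do not decompose $L_\mu$. The orbit size distribution satisfies a convolution equation whose kernel has mass $\rho<1$, and in which retrials contribute a term of relative size $O(1/n)$ at level $n$. Splitting the convolution at its midpoint gives the point probabilities to first order. The same equation, summed over $n>j$, can then be solved for the tail to second order. The outside inputs are the classical generating functions (\ref{gf}), from which \cite{LZ} also starts, Stirling's formula, and two textbook facts (\ref{sv}) on slow variation.

Section~\ref{sec:2} sets up the balance equations. Sections~\ref{sec:3} and~\ref{sec:4} treat the point probabilities and the tail, respectively. Section~\ref{sec:5} brings in Assumption~A and finishes the proof of Theorem~\ref{main}. Section~\ref{sec:6} discusses the two corrections and gives a numerical comparison.

\section{Preliminary}\label{sec:2}

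This section records the two equations on which the proof rests. In the steady state, let $N$ be the orbit size, and let $I$ be $1$ if the server is busy and $0$ otherwise, so that $L_\mu=N+I$. Put
\[
p_{i,n}=P\{I=i,\ N=n\},\qquad \pi_n=p_{0,n}+p_{1,n},\qquad p_i(z)=\sum_{n\ge0}p_{i,n}z^n .
\]
With $b(z)=\beta(\lambda-\lambda z)$, the classical solution of the model (\cite{FT}, Section~1.2) is, for $0\le z<1$,
\begin{equation}\label{gf}
p_0(z)=(1-\rho)\exp\Bigl\{-\frac\lambda\mu\int_z^1\frac{1-b(u)}{b(u)-u}\,du\Bigr\},\qquad
p_1(z)=\frac{1-b(z)}{b(z)-z}\,p_0(z).
\end{equation}
Let $G(x)=\bar F_\beta(x/\lambda)$ and
\begin{equation}\label{q}
q_n=\int_0^\infty e^{-x}\frac{x^n}{n!}\,G(x)\,dx,\qquad n\ge0 .
\end{equation}
This is the probability of more than $n$ arrivals during one service. Summing under the integral sign gives
\begin{equation}\label{qsum}
\sum_{n\ge0}q_nz^n=\frac{1-b(z)}{1-z},\qquad \sum_{n\ge0}q_n=\rho,\qquad \sum_{n\ge0}nq_n=\frac{\lambda^2\beta_2}{2}.
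\end{equation}

\begin{lemma}\label{balance}
The stationary probabilities satisfy
\begin{align}
p_{0,n}&=\frac{\lambda}{\mu n}\,p_{1,n-1}, && n\ge1,\label{idle}\\
p_{1,n}&=\sum_{k=0}^nq_k\pi_{n-k}, && n\ge0.\label{busy}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{gf}), we have $\mu p_0'(z)=\lambda p_1(z)$ and $p_1(z)=\frac{1-b(z)}{1-z}\,(p_0(z)+p_1(z))$. Compare coefficients, using (\ref{qsum}).
\end{proof}

\begin{remark}
Recursions of this kind have long been used to compute the stationary distribution; see de Kok (1984)~\cite{dK} and \cite{AG}. Equation (\ref{idle}) balances the crossings between orbit sizes $n-1$ and $n$. Equation (\ref{busy}) sorts the busy states by the number $k$ of arrivals since the current service began.
\end{remark}

In the next two sections, the only condition on the service time is
\begin{equation}\label{H}
q_n\sim cn^{-a}\quad\text{as }n\to\infty,\qquad\text{for some $c>0$ and $a>2$.}
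\end{equation}
Lemma~\ref{service} will show that Assumption~A implies (\ref{H}) with $c=\lambda^ar_1$.

\section{Asymptotic analysis for the point probabilities of $N$}\label{sec:3}

We first read the balance equations at a single large level $n$.

\begin{theorem}\label{local}
If $\rho<1$ and (\ref{H}) holds, then, as $n,j\to\infty$,
\[
\pi_n\sim p_{1,n}\sim\frac{c}{1-\rho}\,n^{-a},\qquad
\sum_{n>j}p_{0,n}\sim\frac{\lambda c}{a\mu(1-\rho)}\,j^{-a}.
\]
\end{theorem}

\begin{proof}
Let $u_n=n^a\pi_n$. Splitting the sum in (\ref{busy}) at $n/2$ gives, for $n\ge2$,
\[
u_n=n^ap_{0,n}+\sum_{k\le n/2}q_k(1-k/n)^{-a}\,u_{n-k}+\sum_{k<n/2}\pi_k\,n^aq_{n-k}.
\]
The factors $(1-k/n)^{-a}$ and $n^aq_{n-k}$ are bounded uniformly in $n$ and $k\le n/2$, and for fixed $k$ they tend to $1$ and $c$. By dominated convergence,
\[
\sum_{k\le n/2}q_k(1-k/n)^{-a}\to\rho,\qquad \sum_{k<n/2}\pi_k\,n^aq_{n-k}\to c .
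\]
Also $0\le n^ap_{0,n}\le 2^a\lambda u_{n-1}/(\mu n)$ by (\ref{idle}). Hence
\begin{equation}\label{sandwich}
(\rho+o(1))\min_{n/2\le k\le n}u_k+c+o(1)\le u_n\le(\rho+o(1))\max_{n/2\le k\le n}u_k+c+o(1).
\end{equation}
If $(u_n)$ were unbounded, then $u_n=\max_{k\le n}u_k\to\infty$ along a subsequence. This contradicts the upper bound in (\ref{sandwich}), because $\rho<1$. So $(u_n)$ is bounded, and (\ref{sandwich}) yields
\[
\limsup u_n\le\rho\limsup u_n+c,\qquad \liminf u_n\ge\rho\liminf u_n+c .
\]
Thus $u_n\to c/(1-\rho)$. Now (\ref{idle}) gives $p_{0,n}=O(n^{-a-1})$, so $p_{1,n}\sim\pi_n$. A second use of (\ref{idle}) gives $p_{0,n}\sim\frac{\lambda c}{\mu(1-\rho)}n^{-a-1}$, which we sum over $n>j$.
\end{proof}

\begin{remark}
Without the term $p_{0,n}$, this is a standard type of argument for defective renewal equations. Their heavy-tailed theory is due to Chover, Ney and Wainger (1973)~\cite{CNW} and Asmussen, Foss and Korshunov (2003)~\cite{AFK}, among others. Walraevens, Claeys and Phung-Duc (2018)~\cite{WCP} obtained asymptotics of point probabilities for a priority retrial queue by singularity analysis of the transforms.
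\end{remark}

\section{Second order approximation for the tail probabilities of $N$ and $L_\mu$}\label{sec:4}

We now sum the balance equations over $n>j$. The following lemma handles the convolution. Expansions of this type, and the splitting used to prove them, are well known; see Omey and Willekens (1987)~\cite{OW}, Barbe and McCormick (2009)~\cite{BM} and Lin (2012)~\cite{Lin}. We prove the case that we need.

\begin{lemma}\label{conv}
Let $a>2$. Let $X,Y$ be independent and nonnegative integer valued, with $n^aP\{X=n\}\to c_X$ and $n^aP\{Y=n\}\to c_Y$ for finite $c_X,c_Y$. Then
\[
P\{X+Y>j\}=P\{X>j\}+P\{Y>j\}+(c_XEY+c_YEX)\,j^{-a}+o(j^{-a}).
\]
\end{lemma}

\begin{proof}
Both means are finite, and both tails are $O(j^{1-a})$. If $X+Y>j$, then at most one of $X,Y$ is $\le j/2$. Therefore
\begin{align*}
P\{X+Y>j\}={}&P\{X+Y>j,\ Y\le j/2\}+P\{X+Y>j,\ X\le j/2\}\\
&+P\{X>j/2\}P\{Y>j/2\}.
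\end{align*}
The first term on the right equals
\[
P\{X>j\}-P\{X>j\}P\{Y>j/2\}+\sum_{k\le j/2}P\{Y=k\}P\{j-k<X\le j\}.
\]
The products of two tails in these displays are $O(j^{2-2a})=o(j^{-a})$. The quantity $j^aP\{j-k<X\le j\}$ tends to $kc_X$ for fixed $k$, and is at most a constant times $k$ for $k\le j/2$. By dominated convergence, the sum is $(c_XEY+o(1))j^{-a}$. The term with $X\le j/2$ is symmetric.
\end{proof}

\begin{theorem}\label{tail}
If $\rho<1$ and (\ref{H}) holds, then, as $j\to\infty$,
\[
P\{L_\mu>j\}=\frac1{1-\rho}\sum_{n\ge j}q_n+\frac{c}{(1-\rho)^2}\Bigl[\frac{\lambda(\rho+1/a)}{\mu}+\lambda^2\beta_2\Bigr]j^{-a}+o(j^{-a}).
\]
\end{theorem}

\begin{proof}
Let $Y$ be independent of $N$ with $P\{Y=n\}=q_n/\rho$, so that $\rho EY=\lambda^2\beta_2/2$. Equation (\ref{busy}) says that $p_{1,n}=\rho P\{N+Y=n\}$. Hence
\begin{equation}\label{fixed}
\pi_n=p_{0,n}+\rho P\{N+Y=n\}.
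\end{equation}
By Theorem~\ref{local}, $EN<\infty$, and by (\ref{idle}), $\sum_nnp_{0,n}=\lambda\rho/\mu$. Multiplying (\ref{fixed}) by $n$ and summing gives
\[
(1-\rho)EN=\frac{\lambda\rho}{\mu}+\frac{\lambda^2\beta_2}{2}.
\]
Next sum (\ref{fixed}) over $n>j$. By Theorem~\ref{local}, Lemma~\ref{conv} applies to $X=N$, with $c_X=c/(1-\rho)$ and $c_Y=c/\rho$. Moving $\rho P\{N>j\}$ to the left, we obtain
\begin{align*}
(1-\rho)P\{N>j\}
&=\sum_{n>j}q_n+\Bigl[\frac{\lambda c}{a\mu(1-\rho)}+\frac{c\rho EY}{1-\rho}+cEN\Bigr]j^{-a}+o(j^{-a})\\
&=\sum_{n>j}q_n+\frac{c}{1-\rho}\Bigl[\frac{\lambda(\rho+1/a)}{\mu}+\lambda^2\beta_2\Bigr]j^{-a}+o(j^{-a}).
\end{align*}
Finally, $P\{L_\mu>j\}=P\{N>j\}+p_{1,j}$, and $(1-\rho)p_{1,j}=q_j+o(j^{-a})$ by Theorem~\ref{local}.
\end{proof}

\section{Second order asymptotic expansion for $L_\mu$ under Assumption A}\label{sec:5}

It remains to estimate $q_n$ and its tail sum, which involve only the service time. We use two properties of slowly varying functions (Propositions~1.3.6 and~1.5.10 in Bingham, Goldie and Teugels (1987)~\cite{BGT}): for $\varepsilon>0$ and $\sigma>1$, as $x\to\infty$,
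\begin{equation}\label{sv}
L_0(x)=o(x^\varepsilon),\qquad (\sigma-1)\int_1^\infty u^{-\sigma}L_0(ux)\,du\sim L_0(x).
\end{equation}

As in \cite{LZ}, a ratio of gamma functions converts time into a number of arrivals. Let $S_n$ have the density $e^{-x}x^{n-1}/(n-1)!$ on $(0,\infty)$. For fixed $d>0$ and $n\to\infty$,
\begin{equation}\label{gamma}
ES_n^{-d}=\frac{\Gamma(n-d)}{\Gamma(n)}=n^{-d}\Bigl[1+\frac{d(d+1)}{2n}+O(n^{-2})\Bigr].
\end{equation}
To check this classical expansion, put $v_n=\log(n^d\Gamma(n-d)/\Gamma(n))$. Then $v_n\to0$ by Stirling's formula, and
\[
v_n-v_{n+1}=-d\log(1+1/n)-\log(1-d/n)=\frac{d(d+1)}{2n^2}+O(n^{-3}).
\]
Summing from $n$ to infinity gives (\ref{gamma}).

\begin{lemma}\label{service}
Under Assumption~A, (\ref{H}) holds with $c=\lambda^ar_1$, and
\[
\sum_{n\ge j}q_n=\int_j^\infty G(x)\,dx+\frac{ac}{2}\,j^{-a}+O(j^{-a-1})+o(j^{-a-h+1}).
\]
\end{lemma}

\begin{proof}
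Write $G(x)=cx^{-a}+g(x)$, and fix $\eta$ with $\max(0,h-\frac12)<\eta<h$. There is a constant $C$ such that
\[
|g(x)|\le Cx^{-a-\eta}\qquad\text{for all }x>0.
\]
For large $x$ this follows from Assumption~A and (\ref{sv}), and on bounded intervals it follows from $|g(x)|\le1+cx^{-a}$. By (\ref{q}) and (\ref{gamma}),
\[
q_n=EG(S_{n+1})=cES_{n+1}^{-a}+O(ES_{n+1}^{-a-\eta})\sim cn^{-a}.
\]
Since $\sum_{n\ge j}e^{-x}x^n/n!=P\{S_j\le x\}$, we also have, for large $j$,
\begin{align*}
\sum_{n\ge j}q_n&=E\int_{S_j}^\infty G(x)\,dx\\
&=\int_j^\infty G(x)\,dx+\frac{c}{a-1}\bigl(ES_j^{1-a}-j^{1-a}\bigr)+E\int_{S_j}^jg(x)\,dx .
\end{align*}
By (\ref{gamma}), the middle term is $\frac{ac}{2}j^{-a}+O(j^{-a-1})$. Put $d=a+\eta-1$. By the Cauchy--Schwarz inequality and (\ref{gamma}), the absolute value of the last term is at most
\[
\frac Cd\,E\bigl|S_j^{-d}-j^{-d}\bigr|\le\frac Cd\bigl(ES_j^{-2d}-2j^{-d}ES_j^{-d}+j^{-2d}\bigr)^{1/2}=O(j^{-d-1/2}).
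\]
This is $o(j^{-a-h+1})$ because $\eta>h-\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Assumption~A and (\ref{Ltilde}), for large $j$,
\[
\int_j^\infty G(x)\,dx=\frac{\lambda^ar_1}{a-1}\,j^{-a+1}+\frac{\lambda^{a+h}r_2}{a+h-1}\,j^{-a-h+1}\widetilde L_0(j).
\]
Inserting Lemma~\ref{service} into Theorem~\ref{tail} therefore gives, for every $h>0$,
\begin{equation}\label{unified}
\Delta_L(j)=\frac{\lambda^{a+h}r_2\,\widetilde L_0(j)}{(a+h-1)(1-\rho)}\,j^{-a-h+1}+c_L\lambda^aj^{-a}+o(j^{-a})+o(j^{-a-h+1}).
\end{equation}
By (\ref{sv}), $\widetilde L_0(j)\sim L_0(j/\lambda)\sim L_0(j)$. If $h<1$, then $j^{-a}=o(j^{-a-h+1})$. If $h=1$, the two powers of $j$ coincide. If $h>1$, the first term of (\ref{unified}) is $o(j^{-a})$ by (\ref{sv}). These are the three cases of the theorem. If $L_0$ is bounded at infinity, then $\widetilde L_0(j)-L_0(j)=o(1)$, which proves the last assertion.
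\end{proof}

\section{Concluding remarks and a numerical comparison}\label{sec:6}

The queueing part of the proof used only the balance equations and the first order condition (\ref{H}). The parameter $h$ and the function $L_0$ entered only through the service time estimates of Section~\ref{sec:5}. We close by accounting for the two changes announced in Remark~\ref{diff}.

\medskip
\noindent{\bf The constant.} Let $A_T$ be the number of Poisson arrivals during an independent time $T$ with tail $\bar F$. Section~5 of \cite{LZ} computes $P\{A_T>j\}$ by the integral
\[
\int_0^\infty\lambda e^{-\lambda t}\frac{(\lambda t)^{j+1}}{(j+1)!}\,\bar F(t)\,dt .
\]
The kernel here is the density of arrival epoch number $j+2$, so the integral is in fact $P\{A_T>j+1\}$. The constant printed in \cite{LZ} thus belongs to $P\{L_\mu>j+1\}$. By Theorem~\ref{local}, the omitted probability is
\[
P\{L_\mu=j+1\}=p_{0,j+1}+p_{1,j}\sim\frac{r_1}{1-\rho}\,\lambda^aj^{-a}.
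\]
This accounts exactly for the difference $r_1/(1-\rho)$ between the two values of $c_L$.

\medskip
\noindent{\bf The slowly varying factor.} Take $0<h\le1$, $r_2>0$ and $L_0(t)=\log t$. The function in Assumption~A eventually decreases to zero, so for large $t$ it is the tail of a service distribution. Choose $\lambda\le1$ with $\rho<1$. Then (\ref{Ltilde}) gives
\[
\widetilde L_0(j)-L_0(j)=\frac1{a+h-1}-\log\lambda>0 .
\]
By (\ref{unified}), writing $L_0(j)$ for $\widetilde L_0(j)$ leaves an error of exact order $j^{-a-h+1}$, whereas \cite{LZ} states the remainder $o(j^{-a-h+1})$. For general $L_0$, one can either use $\widetilde L_0$ and keep that remainder, or use $L_0$ and allow an additional $o(j^{-a-h+1}L_0(j))$. Theorem~\ref{main} contains both versions.

\medskip
To see the size of the first correction, take the example of \cite{LZ}: $\bar F_\beta(t)=\frac12(t^{-2.5}+t^{-4.5})$ for $t\ge1$, and $\mu=0.2$. Here $\beta_1=31/21$, $\beta_2=3.4$ and $\lambda=\rho/\beta_1$. Since $h=2$, the ratio of the second term of the expansion to the first is $K/j$, where $K=(a-1)(1-\rho)c_L/r_1$. The correction raises $K$ by $a-1=1.5$ at every load, so it matters most in light traffic (Table~\ref{tab}).

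\begin{table}[ht]
\centering
\begin{tabular}{|c|r|r|}
\hline
$\rho$ & $K$ with the constant of \cite{LZ} & $K$ with (\ref{cL})\\
\hline
0.4 & 3.709 & 5.209\\
0.6 & 10.102 & 11.602\\
0.8 & 32.251 & 33.751\\
\hline
\end{tabular}
\caption{The coefficient $K$ for $a=2.5$, $h=2$ and $\mu=0.2$.}\label{tab}
\end{table}

\end{document}
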